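# A Universal Shield for Per-Episode Temporal Logic Guarantees with Near-Minimal Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to satisfy a bounded temporal logic constraint with a desired probability in every episode while an arbitrary learning algorithm controls an unknown system without resets. We construct shields that use no model and see one bit per episode, namely whether the task was completed. They need only a backup policy that exceeds the desired probability and forgets its initial state. Our main result is that such a shield can be almost as unobtrusive as one that knows the future. Over $K$ episodes, and for every learner, its number of interventions is within a factor $O(\log^2K)$ of the best schedule designed in hindsight for that learner's outcomes. A factor $\Omega(\log K)$ is unavoidable. We also show that the worst-case cost of shielding a learner that is in fact safe is $\Theta(K^{2/3})$. Finally, if the learner may be restarted, a per-episode guarantee costs at most a logarithmic factor more regret than a cumulative one.

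## I. Introduction

An agent that learns during a persistent mission must keep performing the mission. Aksaray, Yazıcıoğlu and Asarkaya [1] formalized this by requiring a bounded temporal logic (TL) task to hold with probability at least $Pr_{des}$ in each episode, including the first. Each episode starts where the last one ended. Their method, extended in [2], prunes actions using a worst-case bound, so the learner stays restricted whatever it discovers.

Shields [4], including recent probabilistic, robust and adaptive ones [5]–[7], also accept any learner, but are computed from a given or estimated model. Episode-wise safe algorithms for tabular constrained Markov decision processes (MDPs) attain $\tilde O(\sqrt K)$ regret [8], [9], but they prescribe the learner and use resets. Many other methods control only cumulative violation, with or without resets [10]–[12], which says nothing about a particular episode. The closest work is that of Lin et al. [3], who switch between an arbitrary learner and a backup policy. Their guarantee holds with high confidence, and it counts every learner episode as a failure. The backup is therefore selected with probability at least $Pr_{des}$ forever, even if the learner never fails.

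In this paper, we determine how often a model-free shield must intervene to give the exact guarantee of [1].

1. One shield is within a factor $O(\log^2K)$ of the best clairvoyant schedule on every sequence of learner outcomes (Theorem 3, the main result). A logarithmic factor is necessary (Proposition 1).
2. A simpler shield intervenes only to offset the learner's actual shortfall, plus $O(K^{2/3})$ episodes (Theorem 1). This overhead is optimal, including its dependence on the backup's margin (Theorem 2).
3. If restarts are allowed, any learner with a cumulative guarantee yields one with a per-episode guarantee and nearly the same regret (Theorem 4).

These results differ from earlier ones in that the shields assume nothing about the learner's performance, and their bounds do not involve the size of the MDP or of the formula. As in the problem statement of [1], the probability is unconditional, so it averages over the algorithm's own random choices. The guarantees of [8], [9] instead hold conditionally on the past, with high probability. Remark 1 explains why a model-free shield cannot usefully offer a conditional guarantee.

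Several tools are borrowed. The debt variable of Alg. 1 is a virtual queue [13]. Random initial delays are classical in scheduling [14]. Theorem 4 combines reservoir sampling [15] with online-to-batch averaging [16]. The main new ingredient is Lemma 2, which shows that one fixed filter does nearly as well as every bounded random schedule.

## II. Preliminaries: Temporal Logic and Backup Policies

Let $\phi$ be a bounded TL formula with time bound $T$, such as a Time Window Temporal Logic formula [17]. An episode consists of $T$ steps of a labeled, time-invariant MDP. We set $X_k=1$ if the word produced in episode $k\ge1$ satisfies $\phi$ (or its permitted relaxation), and $X_k=0$ otherwise. The next episode starts in the final state of this one. A reset is the special case in which an episode begins by redrawing the state. The state space may be infinite or partially observed. We write $p=Pr_{des}\in(0,1)$.

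A *backup policy* $\pi_{GO}$ pursues the task and ignores rewards. In [1], it follows a shortest path of transitions that have probability at least $1-\epsilon$. If no transition increases the distance to acceptance by more than one, it succeeds from distance $d\le T$ with probability at least [1, Lemma 1]

$$\sum_{i=0}^{\lfloor (T-d)/2\rfloor}\binom Ti\epsilon^i(1-\epsilon)^{T-i}. \tag{1}$$

For sequences indexed by $\mathbb Z$, $*$ denotes convolution and $\|\cdot\|$ the $\ell^1$ norm. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

## III. Problem Statement

### A. Motivation

A natural model-free rule lets the learner act while its cumulative success rate is acceptable, as in conservative bandits [12]. This does not give a per-episode guarantee. Take $p=1/2$ and a learner that alternates $L$ successes with $L$ failures. Its cumulative rate never falls below $p$, yet half of the episodes fail with certainty.

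Overriding the bad stretches would cost a constant fraction of all episodes. There is a much cheaper repair: start the learner after a uniformly random number of backup episodes, between $0$ and $2L-1$. Every episode then succeeds with probability at least $1/2$. This repair, however, uses advance knowledge of the learner's outcomes. We ask whether a shield can do nearly as well without that knowledge, while remaining safe if the learner starts to fail at any moment.

### B. Shielding an Arbitrary Learner

A *learner* is any randomized procedure with memory. When called, it plays one episode and updates its memory. Otherwise its memory is frozen. It may count its own calls, but it is not given the index $k$ or the shield's random numbers.

**Assumption 1.** For a known $\Delta>0$, an episode of $\pi_{GO}$ satisfies $\phi$ with probability at least $p+\Delta$ from every state.

**Assumption 2.** For a known integer $t_0\ge1$ and any two initial states, the laws of the state after $t_0$ episodes of $\pi_{GO}$ are within $1/2$ in total variation.

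Assumption 1 holds when (1) exceeds $p$ at every initial state, which is the hypothesis of [1, Theorem 1] with strict inequality. Assumption 2 is additional to [1]. It holds with $t_0=1$ under resets, and also when the backup ends each episode at a base station with probability at least $1/2$. By submultiplicativity, $t_0j$ backup episodes bring any two initial laws within $2^{-j}$.

**Definition 1 (Safe Shield).** Fix a horizon $K\ge2$. A *shield* is a randomized rule that, before each episode, chooses the learner or $\pi_{GO}$ using only its own past choices and the past outcomes. It is *safe* if

$$\Pr(X_k=1)\ge p\qquad\text{for all }k\le K, \tag{2}$$

for every learner, every MDP satisfying Assumptions 1 and 2, and every initial state. A backup episode is an *intervention*, and $I_K$ is the number of interventions.

The learner's *record* $x=(x_1,\dots,x_N)$ lists the outcomes of its $N=K-I_K$ calls. A *scripted* learner succeeds and fails according to a fixed sequence.

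**Definition 2 (Clairvoyant Cost).** A *schedule* for $x$ is a random sequence of integers $0\le D_1\le\dots\le D_N$. It puts $x_n$ in slot $n+D_n$ and fills every empty slot with a 1. It is *feasible* if each of the slots $1,\dots,N$ holds a 1 with probability at least $p$. We define $\mathrm{OPT}(x)$ as the least integer $C\ge 0$ such that some feasible schedule has $\Pr(D_N>C)\le1/K$. The empty record has cost zero.

Thus the benchmark knows all outcomes in advance, has a backup that never fails, and must be safe for only one record. Taking $D_n=N$ shows that $\mathrm{OPT}(x)\le K$. If any safe shield uses at most $C$ interventions on a script with probability at least $1-1/K$, its delays show that $\mathrm{OPT}\le C$ for every prefix of that script.

**Problem 1.** Design a safe shield for which $I_K$ is comparable to $\mathrm{OPT}(x)$ for every learner.

**Remark 1.** Suppose the learner could read $k$. It could then behave normally until episode $k$ and fail there deliberately, without affecting the shield's choice for that episode. Hence (2) would force an intervention with probability at least $p$ in every episode, as in [3]. The same argument applies if the MDP contains an episode counter, so Assumption 2 cannot simply be deleted. It also applies if (2) is required conditionally on the past.

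## IV. Proposed Approach

Both of our shields are built from *blocks*. A block draws $U\ge0$ from a law $g$ and runs $\pi_{GO}$ for $t_0j+U$ episodes, called the *warm-up*. It then executes a *routine*, which may stop, and whose decisions do not use $U$ or the warm-up outcomes.

Fix the state and the learner's memory at the start of a block. The *reference run* is the block executed with $U=0$. Let $\tilde X_v$ be the outcome of step $v$ of its routine, and define

$$c(v)=E\big[(\tilde X_v-p)\mathbf 1\{\text{step }v\text{ occurs}\}\big]\quad(v\ge1),\qquad c(v)=\Delta\quad(v\le0).$$

**Lemma 1.** Number the episodes from the start of the block. For every $k\ge1$,

$$E\big[(X_k-p)\mathbf 1\{k\text{ lies in the block}\}\big]\ge(g*c)(k-t_0j)-2^{-j}.$$

*Proof.* Condition on $U=u$ and let $v=k-t_0j-u$. If $v\le0$, episode $k$ is in the warm-up and the conditional expectation is at least $\Delta$. Otherwise, the routine starts with the same learner memory as in the reference run, and with a state law within $2^{-j}$ of the reference one. The integrand lies in $[-p,1-p]$, so its conditional expectation is at least $c(v)-2^{-j}$. Now average over $u$. ∎

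### A. The Worst-Case Cost of the Guarantee

Let $q_k$ be the conditional probability of $X_k=1$ given the entire past and the shield's choice. The learner's *shortfall* is

$$V_K=E\sum_{k\le K:\ \text{learner called}}(p-q_k)^+ .$$

> **Alg. 1: Debt shield**
>
> *Input:* $p$, $\Delta$, $t_0$, an integer $B\ge4/\Delta$
>
> 1. Draw $U$ uniformly from $\{0,\dots,B^2-1\}$.
> 2. Run $\pi_{GO}$ for $t_0\lceil\log_2 2B\rceil+U$ episodes. Set $Y_0=0$ and $\mu=2/B$.
> 3. For $v=1,2,\dots$, run $\pi_{GO}$ if $Y_{v-1}>B$, and call the learner otherwise. On outcome $X$, set $Y_v=(Y_{v-1}+p+\mu-X)^+$.

The debt $Y_v$ bounds the deficit of every window of episodes that ends at step $v$. The warm-up turns a window average into the success probability of a single episode.

**Theorem 1 (Constraint Satisfaction).** Alg. 1 satisfies $\Pr(X_k=1)\ge p$ for all $k\ge1$. If Assumption 1 also holds with a margin $\Delta'\ge\Delta$, which need not be known, then

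$$E I_K\le\frac{V_K+5K/(2B)}{\Delta'}+B^2+t_0\lceil\log_22B\rceil .$$

For $K\ge64/\Delta^2$ and $B=\lceil(K/\Delta)^{1/3}\rceil$, this is $V_K/\Delta'+O\big((K/\Delta)^{2/3}+t_0\log(K/\Delta)\big)$.

*Proof.* **Step 1: the debt is bounded in mean.** Realize each outcome as $\mathbf 1\{\omega_v\le q\}$, where $q$ is its conditional success probability and the $\omega_v$ are independent and uniform on $[0,1]$. Put

$$\xi_v=p+\mu-\mathbf 1\{\omega_v\le p+\Delta\},\qquad L_0=0,\qquad L_v=(L_{v-1}+\xi_v)^+.$$

Then $Y_v\le B+1+L_v$ by induction. Indeed, if $Y_{v-1}\le B$, then $Y_v\le B+1$. Otherwise the backup runs, and $Y_v\le(Y_{v-1}+\xi_v)^+$.

The $\xi_v$ are i.i.d., have mean at most $-\Delta/2$, and lie in an interval of length one. Hoeffding's lemma gives $Ee^{4\Delta\xi_v}\le1$. Since $L_v=\max_{0\le i\le v}(\xi_{i+1}+\dots+\xi_v)$, the maximal inequality for nonnegative supermartingales gives

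$$\Pr(Y_v>B+1+a)\le e^{-4\Delta a}\qquad(a\ge0). \tag{3}$$

Hence $EY_v\le B+1+1/(4\Delta)\le3B/2$.

**Step 2: safety.** In the reference run, $\tilde X_v-p\ge\mu-(Y_v-Y_{v-1})$. Set $Y_v=0$ for $v\le0$. Since $\Delta\ge\mu$, we have $c(v)\ge\mu-(EY_v-EY_{v-1})$ for every integer $v$. Averaging over $B^2$ consecutive values telescopes, so

$$(g*c)(t)\ge\frac2B-\frac{3B/2}{B^2}=\frac1{2B}.$$

Lemma 1 with $j=\lceil\log_22B\rceil$ now gives $\Pr(X_k=1)\ge p$.

**Step 3: interventions.** Let $\Phi(y)=\int_0^{y^+}\min(s/B,1)\,ds$. Its derivative lies in $[0,1]$, is $1/B$-Lipschitz, and equals one above $B$. If step $v$ of the routine is episode $k$, then

$$E[\Phi(Y_v)-\Phi(Y_{v-1})\mid\text{past}]\le\Phi'(Y_{v-1})(p-q_k)+\mu+\frac1{2B}.$$

The first term on the right is at most $-\Delta'$ in a backup episode and at most $(p-q_k)^+$ in a learner episode. Let $I'$ count the interventions after the warm-up. Summing and using $\Phi\ge0=\Phi(Y_0)$ gives

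$$\Delta'EI'\le V_K+\frac{5K}{2B}. \tag{4}$$

Adding the warm-up completes the proof. ∎

By (3), Alg. 1 also protects individual runs. With probability at least $1-\delta$, every window of $n$ episodes between the warm-up and episode $K$ contains at least $pn-B-1-\ln(K/\delta)/(4\Delta)$ successes.

The overhead in Theorem 1 is unavoidable, even for a learner that needs no help.

**Theorem 2 (Worst-Case Lower Bound).** Let $\bar p=\min(p,1-p)$ and $K>72/\bar p$. There are an MDP with resets and a learner with $V_K=0$ on which every safe shield has

$$EI_K\ge\min\Big\{\frac K8,\ \Big(\frac{\bar pK}{72\Delta}\Big)^{2/3}\Big\}.$$

*Proof.* Let the backup succeed with probability exactly $p+\Delta$, and let the learner be able to succeed or fail at will. For a script $x\in\{0,1\}^K$, let $w_{k,n}(x)$ be the probability that episode $k$ is the learner's $n$-th call. It depends only on $x_1,\dots,x_{n-1}$. Let $b_k(x)$ be the probability of an intervention at $k$. Safety on each script means

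$$M_k(x):=\sum_nw_{k,n}(x)(x_n-p)\ge-\Delta b_k(x).$$

Now let the $x_n$ be independent Bernoulli$(p)$ variables, drawn when needed. This learner has $V_K=0$. Write $\bar I=EI_K$, assume $\bar I\le K/8$, and choose $k$ with $Eb_k\le\bar I/K$. The partial sums of $M_k$ form a mean-zero martingale, so

$$E|M_k|=2EM_k^-\le2\Delta\bar I/K.$$

Let $d=\lfloor8\bar I\rfloor$ and $W=\sum_{n=k-d}^kw_{k,n}\in[0,1]$. By Markov's inequality, $EW\ge1-Eb_k-\Pr(I_K>d)\ge3/4$. Hence $\Pr(W\ge1/2)\ge1/2$. On this event, Cauchy–Schwarz gives

$$S:=\Big(\sum_nw_{k,n}^2(x_n-p)^2\Big)^{1/2}\ge\frac{\bar p}{2\sqrt{d+1}}.$$

Burkholder's inequality [18, Theorem 3.1] states that a finite martingale with terminal value $M$ and square function $S$ satisfies $\lambda\Pr(S\ge\lambda)\le3E|M|$ for all $\lambda>0$. Therefore

$$\bar pK\le24\Delta\bar I\sqrt{8\bar I+1}.$$

Since $\bar pK>72$, this forces $\bar I>1$, and then $\bar pK\le72\Delta\bar I^{3/2}$. ∎

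### B. Competing with the Clairvoyant Schedule

Alg. 1 uses one averaging window and demands a constant extra margin $\mu$. A clairvoyant schedule can instead cancel successes against failures exactly, using a delay law that is tailored to the record and changes over time. The next lemma shows that a cascade of exponential moving averages reproduces every such cancellation up to a small total error. This remains true when interventions are inserted into the record.

For $\alpha>0$, let $\gamma(u)=\alpha(1+\alpha)^{-u-1}$, $u\ge0$, be the geometric law, and let $\gamma^m$ be its $m$-fold convolution.

**Lemma 2 (Universal Filter).** Let $y_1,\dots,y_N\in[-1,1]$, let $0\le D_1\le\dots\le D_N\le C$ be random integers, and put

$$\psi(k)=\sum_ny_n\Pr(n+D_n=k).$$

Let $0\le J_1\le\dots\le J_N\le J$ be integers. Define $z(n+J_n)=y_n$, and $z=0$ elsewhere. If $\beta:=\alpha C\le1/8$, then for every $m\ge1$,

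$$\|(\gamma^{2m+1}*z)^-\|\le\|\psi^-\|+3\beta C+2\beta J+N\beta^m. \tag{5}$$

*Proof.* In this proof, products of sequences are convolutions, $1$ is the unit, and $\theta$ is the shift by one step. Direct calculation gives $(1-\theta)\gamma=\alpha(1-\gamma)$.

**Step 1: a nonnegative approximate quotient.** Let $w_n$ be the law of $D_n$. Put $a_n(i)=\alpha\Pr(D_n>i)$ for $i\ge0$, and $a_n(i)=0$ for $i<0$. Then $a_n\ge0$ is supported on $\{0,\dots,C-1\}$, $\|a_n\|\le\beta$, and $w_n=1-(1-\theta)a_n/\alpha$. Consequently,

$$w_n\gamma=\gamma(1+a_n)-a_n. \tag{6}$$

Define

$$P_n=\gamma(1-a_n),\qquad R_n=a_n^2\gamma^2+a_nP_n,\qquad h_n=P_n\sum_{j=0}^{m-1}R_n^j\,\gamma^{2(m-j)}.$$

Pointwise, $a_n\gamma\le\beta(1+\alpha)^C\gamma\le\beta e^\beta\gamma\le\gamma$. Hence $P_n$, $R_n$ and $h_n$ are nonnegative. Their masses are $1-\|a_n\|$, $\|a_n\|$ and $1-\|a_n\|^m$, respectively.

Multiplying (6) by $\gamma P_n$ gives $w_n\gamma^2P_n=\gamma(\gamma^2-R_n)$. The product $w_nh_n$ therefore telescopes, and

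$$\gamma^{2m+1}=w_nh_n+\gamma R_n^m,\qquad\|\gamma R_n^m\|\le\beta^m. \tag{7}$$

**Step 2: the quotient varies slowly.** Let $\varepsilon_n=\|a_{n+1}-a_n\|$. Since $D_n$ is nondecreasing in $n$, so is $a_n$ pointwise, and $\sum_n\varepsilon_n\le\beta$. From the definitions,

$$\|P_{n+1}-P_n\|\le\varepsilon_n,\qquad\|R_{n+1}-R_n\|\le(1+3\beta)\varepsilon_n.$$

It follows that

$$\|h_{n+1}-h_n\|\le\Big(\frac1{1-\beta}+\frac{1+3\beta}{(1-\beta)^2}\Big)\varepsilon_n\le3\varepsilon_n.$$

Moreover, $h_n$ is $\gamma$ times a sequence of norm at most one, so $\|(1-\theta)h_n\|\le2\alpha$. Put $G_n=\theta^{J_n}h_n$ for $n\le N$, and $G_n=G_N$ for $n>N$. Then

$$\sum_{n\ge1}\|G_{n+1}-G_n\|\le3\beta+2\alpha J. \tag{8}$$

**Step 3: comparison.** Define

$$\Psi=\sum_{k\ge1}\psi(k)\,\theta^kG_k=\sum_ny_n\sum_{d=0}^Cw_n(d)\,\theta^{n+d}G_{n+d}.$$

Each $G_k$ is nonnegative with mass at most one, so $\|\Psi^-\|\le\|\psi^-\|$. By (7), $\gamma^{2m+1}z$ is within $N\beta^m$ in norm of

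$$\sum_ny_n\sum_{d=0}^Cw_n(d)\,\theta^{n+d}G_n.$$

This sum differs from $\Psi$ in norm by at most $\sum_n\sum_{i=n}^{n+C-1}\|G_{i+1}-G_i\|$. By (8), that is at most $C(3\beta+2\alpha J)=3\beta C+2\beta J$, which proves (5). ∎

The filter reveals a deficit only after some lag. To make late repayment effective, we give the warm-up a law that increases exponentially. At any real time, the runs with a shorter warm-up have already seen the deficit and are repaying it. Their surplus offsets the failures of the runs that are only now encountering it.

Let $\Lambda=\lceil\log_2(8K^2/\Delta)\rceil$. For a scale $C\ge1$, set

$$\alpha=\frac{\Delta}{16C},\qquad\ell=\Big\lceil\frac{8\Lambda}\alpha\Big\rceil,\qquad H=\ell+\Big\lceil\frac{2(\ell+1)}\Delta\Big\rceil.$$

Let $f$ be the law $\gamma^{2\Lambda+1}$ conditioned on $\{0,\dots,\ell\}$. Let $\eta$ be the law on $\{0,\dots,\Lambda H-1\}$ with $\eta(u)\propto2^{u/H}$.

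We have $\sum_u\gamma(u)(1+\alpha/2)^u=2$ and $1+\alpha/2\ge2^{\alpha/2}$. By Markov's inequality, the mass of $\gamma^{2\Lambda+1}$ above $\ell$ is at most $2^{1-2\Lambda}$. Thus

$$\|f-\gamma^{2\Lambda+1}\|\le2^{-\Lambda},\qquad\sum_{u<H}\eta(u)=\frac1{2^\Lambda-1}\le2^{1-\Lambda}. \tag{9}$$

> **Alg. 2: Filter shield** (execution is cut off after $K$ episodes)
>
> *Input:* $p$, $\Delta$, $t_0$, $K$
>
> 1. With probability $1/(2K)$, run $\pi_{GO}$ in all episodes. Otherwise, execute lines 2–6 for $C=1,2,4,\dots$
> 2. Draw $U$ from $g=\eta*f$, and run $\pi_{GO}$ for $t_0\Lambda+U$ episodes.
> 3. Set $Y_0=0$ and $z\equiv0$. Repeat lines 4–5 for $v=1,2,\dots$, until line 4 has chosen $\pi_{GO}$ more than $56C/\Delta+2\Lambda$ times at this scale.
> 4. With probability $b(v)=\min(1,Y_{v-1})$, run $\pi_{GO}$. Otherwise call the learner and, on outcome $X$, set $z(v)=X-p$.
> 5. Set $\delta(v)=((f*z)(v))^-$ and $Y_v=Y_{v-1}-b(v)+2\delta(v)/\Delta$.
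> 6. Run $\pi_{GO}$ for $H$ episodes.

Each value of $C$ is a guess for $\mathrm{OPT}(x)$ and defines one block. Line 5 converts filtered deficits into debt, and line 4 repays it. When the repayments show that the guess was too small, line 6 clears the remaining debt and the guess doubles.

**Theorem 3 (Near-Minimal Intervention).** Alg. 2 is safe. There is an absolute constant $c_0$ such that, for every learner and every MDP satisfying Assumptions 1 and 2, with probability at least $1-1/K$,

$$I_K\le c_0\log^2\!\Big(\frac K\Delta\Big)\Big(\frac{1+\mathrm{OPT}(x)}{\Delta^2}+t_0\Big),$$

where $x$ is the record that the learner actually produced.

*Proof.* **Step 1: debts are repaid promptly.** Consider the reference run of one block, without the cutoff. After the loop ends, continue to define $b$, $\delta$ and $Y$ by the same formulas, with $z(v)=0$. Set $b(v)=\delta(v)=0$ for $v\le0$. Note that $0\le\delta\le1$.

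Fix $v\ge1$, and let $v_0\le v$ be the last step with $Y_{v_0-1}<1$. Step $v_0$ clears all earlier debt. For $v_0<i\le v$ we have $b(i)=1$, and hence $z(i)=0$. So $\delta(i)=0$ for $v_0+\ell<i\le v$, which gives $Y_v\le2(\ell+1)/\Delta$.

Repay debts in order of creation. The debt created at step $v$ is then repaid within the next $H-\ell$ steps. On every sample path, therefore,

$$b(\cdot)=\frac2\Delta\sum_v\delta(v)\,\kappa_v(\cdot-v) \tag{10}$$

for some probability laws $\kappa_v$ on $\{1,\dots,H-\ell\}$. No debt is created more than $\ell$ steps after the loop ends, so $b$ vanishes after line 6.

**Step 2: safety.** The law $f*\kappa_v$ is supported on $\{1,\dots,H\}$. Also, $\eta(u-i)\ge\eta(u)/2$ whenever $u\ge H$ and $1\le i\le H$. By (10), for every integer $t$,

$$\Delta(g*b)(t)\ge\sum_{v:\ t-v\ge H}\delta(v)\eta(t-v).$$

On the other hand, $f*z\ge-\delta$ gives $(g*z)(t)\ge-\sum_v\delta(v)\eta(t-v)$. Adding these inequalities and using (9), we obtain

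$$g*(z+\Delta b)\ge-2^{1-\Lambda}$$

on every path.

At each step of the routine, the backup runs with conditional probability at least $b(v)$. After the routine, $z$ and $b$ vanish. Assumption 1 therefore gives $c(v)\ge E[z(v)+\Delta b(v)]$ for all $v$.

Apply Lemma 1 conditionally on the history at the start of each block. Each block contributes at least $-3\cdot2^{-\Lambda}$ to $E[X_k-p]$, and at most $K$ blocks can contain episode $k$. Including the all-backup branch of line 1,

$$\Pr(X_k=1)-p\ge\frac\Delta{2K}-3K2^{-\Lambda}\ge\frac{\Delta}{2K}-\frac{3\Delta}{8K}>0.$$

**Step 3: filtered deficits are small once $C\ge\mathrm{OPT}(x)$.** This step is deterministic. Fix an actual run with record $x$, and a block with $C\ge\mathrm{OPT}(x)$. Take a feasible schedule with $\Pr(D_N>C)\le1/K$, and put

$$\psi_0(k)=\sum_n(x_n-p)\Pr(n+D_n=k).$$

Feasibility gives $\psi_0(k)\ge-\Pr(\text{slot }k\text{ is empty})$ for $k\le N$. At most $\min(D_N,N)$ of these slots are empty, so $\sum_{k\le N}\psi_0(k)^-\le C+1$. Replacing each $D_n$ by $\min(D_n,C)$ changes $\psi_0$ by at most $2N/K\le2$ in norm.

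Consider any step $v$ of the block's loop that occurs before the cutoff. Let $J$ be the number of backups chosen in line 4 up to that step. Let $n_1,\dots,n_2$ be the learner's calls in the block up to that step. (If there are none, (11) below is trivial.) Keep only these terms in the truncated sum, and call the result $\psi$.

The sequence $\psi$ vanishes outside $[n_1,n_2+C]$ and agrees with the truncated $\psi_0$ on $[n_1+C,n_2]$. It satisfies $|\psi|\le1$, because distinct calls occupy distinct slots. Hence

$$\|\psi^-\|\le(C+1)+2+2C\le6C.$$

Apply Lemma 2 to these calls, with $m=\Lambda$, $\beta=\Delta/16$, and $z$ cut off after step $v$. Together with (9), it gives

$$\sum_{i\le v}\delta(i)\le6C+3\beta C+2\beta J+K(\beta^\Lambda+2^{-\Lambda})\le7C+\frac{\Delta J}8. \tag{11}$$

**Step 4: counting interventions.** Within a loop, $2^{J-2\sum_{i\le v}b(i)}$ is a nonnegative supermartingale in $v$, since $1+b\le2^{2b}$. It ever exceeds $2^\Lambda$ with probability at most $2^{-\Lambda}$. So, except with probability $1/(2K)+K2^{-\Lambda}\le1/K$, the all-backup branch is not taken and every step of every loop satisfies

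$$J\le2\sum_{i\le v}b(i)+\Lambda\le\frac4\Delta\sum_{i\le v}\delta(i)+\Lambda.$$

If $C\ge\mathrm{OPT}(x)$, then (11) gives $J\le28C/\Delta+J/2+\Lambda$, that is, $J\le56C/\Delta+2\Lambda$. Such a loop does not end before the cutoff.

Thus only scales $C\le2\max(1,\mathrm{OPT}(x))$ are used, and there are at most $\Lambda$ of them. Since $H=O(\Lambda C/\Delta^2)$, a block contains at most

$$t_0\Lambda+(\Lambda H+\ell)+(56C/\Delta+2\Lambda+1)+H=O(t_0\Lambda+\Lambda^2C/\Delta^2)$$

interventions. Summing over the scales completes the proof. ∎

The factor $\log^2K$ cannot be replaced by $o(\log K)$.

**Proposition 1.** Let $p=1/2$. Every prefix of the script $1,0,1,0,\dots$ has $\mathrm{OPT}\le1$, but every safe shield has $EI_K\ge(\tfrac12-o(1))\log_2K$ on this script.

*Proof.* A common delay that is uniform on $\{0,1\}$ is feasible, which proves the first claim. For the second, use the MDP of Theorem 2. Let $\bar I=EI_K$, let $m_k=\Pr(X_k=1)-1/2\ge0$, and let $b_k$ be the probability of an intervention at $k$. Then $\sum_km_k\le(1+\bar I)/2$ and $\sum_kb_k=\bar I$. So some $k<K$ satisfies

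$$\varepsilon:=m_k+b_k+m_{k+1}+b_{k+1}\le\frac{3\bar I+1}{K-1}.$$

Let $F_k(d)=\Pr(I_{k-1}\le d)$. Suppose $n=k-d$ is positive and odd. Change $x_n$ from 1 to 0, and couple the two runs. If $I_{k-1}>d$, episode $k$ is unchanged. If $I_{k-1}=d$, it changes from a success to a failure unless it is an intervention. If $I_{k-1}<d$, its outcome increases by at most one. Safety on the modified script therefore gives

$$F_k(d)\le2F_k(d-1)+m_k+b_k.$$

If $k-d$ is positive and even, apply the same argument at $k+1$ and use $F_k-b_k\le F_{k+1}\le F_k$. In both cases, and trivially for $d\ge k$, we get $F_k(d)\le2F_k(d-1)+\varepsilon$. Hence $F_k(d)\le2^{d+1}\varepsilon$.

Markov's inequality gives $F_k(\lfloor2\bar I\rfloor)\ge1/2$. Thus $K-1\le2^{2\bar I+2}(3\bar I+1)$, which proves the claim. ∎

### C. Learning the Optimal Policy

Let $r_k\in[0,1]$ be the reward of episode $k$. Let $r^*\in[0,1]$ be the best long-run reward per episode under the constraint when the MDP is known. Regret means $E\sum_k(r^*-r_k)$.

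**Remark 2 (Optimality).** Under resets, the learner's own episodes have the same law with or without a shield. Shielding therefore adds at most $EI_K$ to its regret. By Theorem 1, any learner with sublinear regret and sublinear shortfall keeps sublinear regret while satisfying (2) exactly. Our guarantees hold from any state and any learner memory, so an unbounded mission can be handled by running the shield on horizons $2,4,8,\dots$

Without resets, an intervention moves the system and may disturb the learner. The next result avoids both this effect and the $K^{2/3}$ overhead. In exchange, it restarts the learner and needs a known bound on its cumulative violation.

**Theorem 4 (From Cumulative to Per-Episode Guarantees).** Let Assumptions 1 and 2 hold, and let $V,R\ge0$. Suppose that a freshly initialized learner, running alone from any state, satisfies

$$E\sum_{k\le n}(p-X_k)\le V,\qquad E\sum_{k\le n}(r^*-r_k)\le R\qquad\text{for all }n\le K.$$

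Put $m=\lceil(V+1)/\Delta\rceil+t_0\lceil\log_2K\rceil$. Before episode $k$, independently with probability $1/k$, start a new run: reinitialize the learner, play $m$ backup episodes, and then call the learner in every episode. Then (2) holds, and the regret is at most $(R+m+1)(1+\ln K)$.

*Proof.* For $i\le k$, the run containing episode $k$ started at $i$ with probability

$$\frac1i\prod_{j=i+1}^k\Big(1-\frac1j\Big)=\frac1k.$$

So the position of episode $k$ within its run is uniform on $\{1,\dots,k\}$. Whatever the starting time, the state law after the $m$ backups is within $1/K$ of one fixed law. If $k\le m$, episode $k$ is a backup. If $k>m$, averaging over the position gives

$$\Pr(X_k=1)-p\ge\frac{m\Delta-V}k-\frac1K\ge0.$$

The same averaging gives $r^*-Er_k\le(m+R+1)/k$ for every $k\le K$. Summing over $k$ proves the regret bound. ∎

Conversely, (2) implies the cumulative condition with $V=0$. In particular, cumulative bounds of order $\tilde O(\sqrt K)$, or of polylogarithmic order, carry over to the per-episode problem for any model class, with no resets.

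## V. Case Studies

The following cases are calculations from the theorems, not simulations.

In Case 1, the learner succeeds with constant probability $q<p$ and the backup with constant probability $q_{GO}$. Any safe shield must intervene with probability at least $(p-q)/(q_{GO}-q)$ in each episode. By (4), Alg. 1 attains this fraction as $K\to\infty$, without knowing $q$ or $q_{GO}$. A pessimistic $\epsilon$ in (1) affects only the lower-order term, as long as $\Delta>0$. For $p=0.7$, $q=0.6$ and $q_{GO}=0.99$, the fraction is about $26\%$. The switching probability of [3] tends to $p/q_{GO}\approx71\%$.

In Case 2, the learner succeeds with conditional probability at least $p+\rho$ in all but $n_0$ of its calls. Take a common delay that is uniform on $\{0,\dots,\sigma-1\}$, where $\sigma=\lceil2n_0/\rho+4\rho^{-2}\ln K\rceil$. Each slot then averages $\sigma$ consecutive outcomes, padded with ones. By the Azuma–Hoeffding inequality, all these averages are at least $p$ except with probability $Ke^{-\sigma\rho^2/2}\le1/K$. For fixed $\rho$, $\Delta$ and $t_0$, Alg. 2 therefore intervenes $O((n_0+\log K)\log^2K)$ times with probability at least $1-2/K$. It needs neither $n_0$ nor $\rho$.

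In Case 3, the learner oscillates as in Section III-A. Its shortfall grows linearly with the number of calls, but $\mathrm{OPT}(x)\le2L$. Alg. 2 makes $O(L\log^2K)$ interventions with probability at least $1-1/K$, without knowing the period or that there is one.

## VI. Conclusion

This paper shows that the exact per-episode guarantee of [1] can be enforced around any learner from task outcomes alone, given a backup policy that has a margin and mixes. The worst-case overhead is of order $(K/\Delta)^{2/3}$. On each individual record, one shield comes within a squared logarithmic factor of the clairvoyant schedule.

Two questions remain open: 1) where the optimal factor lies between $\log K$ and $\log^2K$, and 2) whether Assumption 2 can be removed for finite MDPs by letting the shield observe the state.
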